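\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Contraction Factor and Error Floor for Asynchronous Federated Learning over Rate-Limited Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous federated learning (FL), a server combines stale and compressed updates from whichever devices are scheduled. Hu, Chen and Larsson proved that, with one local step and strongly convex losses, the error decays geometrically to a floor. We determine the best possible decay factor and floor for every number $E$ of local gradient evaluations. Both depend on one explicit constant $\eta_E$ of order $\min\{1,E^2/\kappa\}$, where $\kappa$ is the condition number. If the local losses share a minimizer and an upload carries $\beta$ bits per coordinate, the optimal factor is $1-\eta_E(1-4^{-\beta})$. Under heterogeneity $\zeta$, the optimal floor is $\zeta/\eta_E$ at every rate. These values are exact in high dimension, for exact gradients and worst-case scheduling, among all designs whose devices keep no state between jobs. We also sharpen every term of the original bound for the unchanged algorithm, and treat several stochastic local steps.
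\end{abstract}

\begin{IEEEkeywords}
Federated learning, asynchronous training, compression, scheduling, minimax lower bounds
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) trains a common model on data that stay on user devices \cite{mcmahan}. In a wireless network, the devices finish their computations at different times, few of them can transmit together, and each upload carries a limited number of bits. In a large population, a device may also take part only once, so it is usually assumed to keep no state \cite{kairouz}.

Hu, Chen and Larsson \cite{hcl} address these constraints by asynchronous FL with periodic aggregation. Their Theorem~1 covers one local step and arbitrary scheduling. It shows that the mean squared error contracts once every $a_{\lim}+1$ rounds, where $a_{\lim}$ is the largest age of an update. If $r_{\min}$ of the $d$ coordinates are sent on average, the guaranteed factor is no better than $1-(r_{\min}/d)^2/(72\kappa^2)$, and the guaranteed floor is at least $\kappa\zeta d/r_{\min}$. The case of several local steps is left open, and no converse is given.

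The individual constraints have been studied further. Asynchronous stochastic gradient descent (SGD) has rates that do not involve the largest delay \cite{koloskova,mishchenko}, and step sizes can be chosen independently of the delays \cite{wu}. The minimizer of a sum can lie a factor of order $\sqrt\kappa$ outside a ball containing the local minimizers \cite{hendrickx,zamani}. Gradient descent is optimal when gradients are constrained only relative to the minimizer \cite{guille}, and the oracle complexity of FL under interpolation is studied in \cite{novoselov}. For a single loss, Taylor and Drori found the exact optimal contraction obtainable from $E$ gradients \cite{item,droritaylor}. These results are not concerned with the uplink rate.

Under compression, near-optimal rates are known for linear-span methods with unbiased compressors \cite{he}, and error feedback has been analyzed tightly \cite{thomsen}. Lin, Kostina and Hassibi \cite{lin} obtain the exact rate of quantized gradient descent for one worker. The methods in these works rely on devices that return and remember their past. The bit lower bounds in \cite{tsitsiklis,korhonen} need no span condition, but do not grow with $\kappa$. To our knowledge, the optimal trade-off between local computation and uplink rate in the setting of \cite{hcl} has not been determined, even for $E=1$.

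Our contributions are as follows:
\begin{itemize}
\item We prove a convergence bound for any number of local steps, with a floor that does not depend on the link quality. For the unchanged algorithm of \cite{hcl}, it improves every term of their Theorem~1.
\item We prove a converse for arbitrary randomized local solvers, encoders and aggregation rules on memoryless devices. It identifies the optimal contraction factor and the optimal floor, including constants. This is our main result.
\item We show that, if uploads arrive in every round, the optimal costs of asynchrony and compression add rather than multiply.
\end{itemize}

\section{System Model}
We follow the notation of \cite{hcl}. Device $k\in\mathcal N=\{1,\dots,N\}$ holds a data set $\mathcal S_k$ and a loss $F_k:\mathbb R^d\to\mathbb R$ with minimizer $\bt_k^*$. The goal is to find the minimizer $\bt^*$ of
\[
F(\bt)=\sum_{k\in\mathcal N}\frac{|\mathcal S_k|}{|\mathcal S|}F_k(\bt),\qquad |\mathcal S|=\sum_{k\in\mathcal N}|\mathcal S_k|.
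\]
Vector norms are Euclidean, and $x_+=\max\{x,0\}$.

\subsection{Asynchronous FL with Periodic Aggregation}
A \emph{job} is one run of local training. In round $t$, the devices that have finished a job form the ready set $\mathcal K(t)$. If it is empty, the model is kept. Otherwise a nonempty set $\Pi(t)\subseteq\mathcal K(t)$ is scheduled. Device $k\in\Pi(t)$ has computed an update $\bs u_k(t)$ from the model $\bt(s_k(t))$, whose age is $t-s_k(t)$. The server receives a compressed version $\hat{\bs u}_k(t)$ and sets
\begin{equation}
\bt(t+1)=\sum_{k\in\Pi(t)}w_k(t)\big[\bt(s_k(t))+\gamma\hat{\bs u}_k(t)\big].
\label{eq:agg}
\end{equation}
The weights are nonnegative and sum to one, and $\gamma\in(0,1]$ is a server step size. All devices in $\mathcal K(t)$ then start a new job from $\bt(t+1)$. The first jobs start from $\bt(1)$.

\subsection{Physical Layer Model}
We describe an upload by one number. It has \emph{fidelity} $\rho\in[0,1]$ if
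\begin{equation}
\E[\hat{\bs u}\mid\bs u]=\rho\bs u,\qquad \E[\|\hat{\bs u}\|^2\mid\bs u]\le\rho\|\bs u\|^2.
\label{eq:fid}
\end{equation}
The fidelity $\rho_k(t)$ may vary with the channel. The compressor of \cite{hcl} keeps $r_k(t)$ random coordinates and applies the $\nu$-level quantizer of \cite{qsgd}. Its output has mean $(r_k(t)/d)\bs u$ and second moment at most $\Omega(r_k(t)/d)\|\bs u\|^2$, where $\Omega=1+d/(4\nu^2)$. After division by $\Omega$, it therefore has fidelity $r_k(t)/(d\Omega)$.

\subsection{Motivation of the Design}
With the constants introduced in Section~\ref{sec:conv}, Theorem~1 of \cite{hcl} reads as follows. Let $p=r_{\min}/d$, $C=2L^2+8L^2(\Omega C_2+1)$ and $n=\lceil t/(a_{\lim}+1)\rceil$. For one local step with learning rate $\alpha<\mu p/C$,
\begin{equation}
\E\|\bt(t+1)-\bt^*\|^2\le(1-\alpha\mu p+\alpha^2C)^nD+\frac{\zeta L+\alpha(\zeta C+4\Omega C_1)}{\mu p-\alpha C}.
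\label{eq:old}
\end{equation}
This raises two questions:
\begin{enumerate}
\item How much contraction can a job with $E$ gradients and $b$ bits provide?
\item Which part of the floor is unavoidable when the schedule is arbitrary?
\end{enumerate}

\section{Training, Compression and Aggregation Design}
\subsection{Local Training}
Let $\kappa=L/\mu>1$ and $q=1/\kappa$. Define
\begin{equation}
A_0=0,\qquad A_{j+1}=\bigg(\frac{\sqrt{1+A_j}+\sqrt{1+qA_j}}{1-q}\bigg)^2,\qquad \eta_E=\frac{A_E}{\kappa+A_E}.
\label{eq:A}
\end{equation}
Then $\eta_1=4\kappa/(\kappa+1)^2$. The recursion gives
\[
1+\sqrt{A_j}\le\sqrt{A_{j+1}}\le\frac{2+(1+\sqrt q)\sqrt{A_j}}{1-q}.
\]
Hence $A_E\ge E^2$ and $\eta_E=\Theta(\min\{1,E^2/\kappa\})$.

A job starts at a point $\bs x$ and ends at $\bs x+\bs u$. We consider three local solvers.
\begin{itemize}
\item (S1) One stochastic gradient step of size $2/(\mu+L)$.
\item (S2) The regularized solver of \cite{hcl}: $E$ steps of SGD with learning rate $\alpha$ on $F_k+\frac\lambda2\|\cdot-\bs x\|^2$, where $\lambda\ge0$.
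\item (S3) The information-theoretic exact method of Taylor and Drori. Their result \cite{item} is that, for every $L$-smooth and $\mu$-strongly convex $F_k$, this method uses $E$ exact gradients and guarantees
\begin{equation}
\|\bs x+\bs u-\bt_k^*\|^2\le\frac{\|\bs x-\bt_k^*\|^2}{1+qA_E}=(1-\eta_E)\|\bs x-\bt_k^*\|^2.
\label{eq:item}
\end{equation}
For $E=1$ it is the gradient step of size $2/(\mu+L)$.
\end{itemize}

\subsection{Spherical Compression}
\label{sec:sph}
We use a classical random spherical code \cite{shannon}; see \cite{albasyoni} for its use in gradient compression. A random seed generates $2^{\beta d-o(d)}$ independent uniform unit vectors. The device sends $\|\bs u\|$ and the index of the codeword $\bs c$ closest to $\bs u/\|\bs u\|$. By symmetry, $\E\bs c=\bar c\,\bs u/\|\bs u\|$ for a constant $\bar c$. Thus $\hat{\bs u}=\bar c\|\bs u\|\bs c$ has fidelity $\bar c^2$. A coordinate of a uniform unit vector exceeds $s\in(0,1)$ with probability $(1-s^2)^{d/2+o(d)}$, so
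\[
\bar c^2\to1-4^{-\beta}\qquad(d\to\infty).
\]
The bits needed for the norm are counted in Section~\ref{pf:t2}.

\subsection{Model Aggregation}
\label{sec:aggr}
Besides \eqref{eq:agg} with a constant $\gamma$, we use two rules for a constant fidelity $\rho>0$.

\emph{Tuned aggregation.} For $x>\zeta/\eta_E$, let
\begin{equation}
\Psi_\rho(x)=x-\rho\Big(\sqrt{\eta_E(x-\zeta)}-\sqrt{(1-\eta_E)\zeta}\Big)^2.
\label{eq:Psi}
\end{equation}
Direct expansion shows that
\begin{equation}
x>\Psi_\rho(x)\ge\Psi_1(x)=\Big(\sqrt{(1-\eta_E)(x-\zeta)}+\sqrt{\eta_E\zeta}\Big)^2>\zeta/\eta_E.
\label{eq:Psi1}
\end{equation}
So, for $D>\zeta/\eta_E$, the iterates $D_i=\Psi_\rho^i(D)$ decrease to $\zeta/\eta_E$. An update computed from $\bt(s)$ enters \eqref{eq:agg} with the step size
\begin{equation}
\gamma_i=1-\sqrt{\frac{(1-\eta_E)\zeta}{\eta_E(D_i-\zeta)}},\qquad i=\Big\lceil\frac{s-1}{a_{\lim}+1}\Big\rceil.
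\label{eq:tuned}
\end{equation}

\emph{Buffered aggregation.} Suppose that $R$ devices upload in every round. Following the buffering idea of \cite{fedbuff}, the server holds its model for a frame of $a_{\lim}+\lceil1/(R\rho)\rceil$ rounds. It discards the uploads of the first $a_{\lim}$ rounds. At the end of the frame, it adds to the model $\gamma/4$ times the sum of the next $K=\lceil1/\rho\rceil$ uploads.

\section{Convergence Analysis}
\label{sec:conv}
\begin{definition}[Heterogeneity and initial error]
The numbers $\zeta$ and $D$ satisfy $\max_k\|\bt_k^*-\bt^*\|^2\le\zeta$ and $\|\bt(1)-\bt^*\|^2\le D$.
\label{def:zeta}
\end{definition}
The smallest such $\zeta$ is the metric of \cite{hcl}, since their maximum over device subsets is attained at a single device.

\begin{definition}[Memoryless design]
In a memoryless design with budget $(E,b)$, a job receives an arbitrary input from the server when it starts and draws a fresh random seed. It evaluates $F_k$ and $\nabla F_k$ exactly at $E$ adaptively chosen points. From these data alone it forms a message of at most $b$ bits. With an upload, the server learns the message, its age and its seed, but not the identity of the device. The server may randomize, has unlimited memory and computing power, and knows $\mu,L,\zeta,D,a_{\lim}$ and the horizon.
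\end{definition}

The \emph{pattern} of a round is the list of the ages, weights and fidelities of its uploads. We use the following assumptions.
\begin{assumption}[Losses]
Every $F_k$ is $L$-smooth and $\mu$-strongly convex.
\label{as:1}
\end{assumption}
\begin{assumption}[Gradients]
The stochastic gradients are unbiased, with second moment at most $C_1+C_2\|\nabla F_k(\bt)\|^2$. Necessarily $C_2\ge1$.
\end{assumption}
\begin{assumption}[Scheduling]
Every job lasts at most $a_{\lim}+1$ rounds. The training times and the patterns are drawn independently of the mini-batches and seeds. Subject to the pattern, the choice of devices is arbitrary. It may depend on the losses and on the whole past, except for the mini-batches and seeds of jobs not yet uploaded. These are drawn independently for each job.
\label{as:3}
\end{assumption}
\begin{assumption}[Links]
Either $\rho_k(t)\ge\rho$ always, or, given the training times, the patterns of different rounds are independent and $\E\sum_kw_k(t)\rho_k(t)\ge\rho$ in every round with an upload.
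\label{as:4}
\end{assumption}
For the system of \cite{hcl} with independent fading blocks, Assumption~\ref{as:4} is their condition $\E[r_k(t)]\ge r_{\min}$, with $\rho=r_{\min}/(d\Omega)$. Some restriction on channel memory is also implicit in \cite{hcl}, whose proof replaces the realized $r_k(t)$ by $r_{\min}$.

Our first theorem extends \eqref{eq:old} to all three solvers. Write
\[
\varphi(\gamma,\eta)=\frac{1-\gamma\eta}{(1-\gamma)\eta}.
\]
\begin{theorem}
\label{t1}
Let Assumptions \ref{as:1}--\ref{as:4} hold and let $0<\gamma<1$. Suppose that round $t$ has an upload or that $a_{\lim}+1$ divides $t$, and put $n=\lceil t/(a_{\lim}+1)\rceil$. Then
\begin{equation}
\E\|\bt(t+1)-\bt^*\|^2\le(1-\gamma\rho\eta)^n(D-\Phi)_++\Phi,
\label{eq:t1}
\end{equation}
with the following constants.
\begin{itemize}
\item For (S1) with $\gamma C_2<1$: $\eta=\eta_1$ and $\Phi=\varphi(\gamma C_2,\eta_1)\zeta+\gamma C_1/(\mu L)$.
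\item For (S2) with $\alpha\le1/(\lambda+C_2L)$:
\[
\eta=\min\Big\{\frac12,\ \frac{\mu}{\mu+\lambda}\big[1-(1-\alpha\mu-\alpha\lambda)^E\big]\Big\},\qquad
\Phi=\varphi(\gamma,\eta)\zeta+\frac{4\alpha C_1}{\mu(1-\alpha\lambda)}.
\]
\item For (S3): $\eta=\eta_E$ and $\Phi=\varphi(\gamma,\eta_E)\zeta$. If $\zeta=0$, one may also take $\gamma=1$ and $\Phi=0$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{c1}
Under the same assumptions, consider the unchanged algorithm of \cite{hcl} with $E=1$. If $\alpha<\bar\alpha:=2/((\mu+L)\Omega C_2)$, then
\[
\E\|\bt(t+1)-\bt^*\|^2\le\Big(1-\frac{2\mu L}{\mu+L}\frac{\alpha r_{\min}}d\Big)^nD+\frac{(\kappa+1)^2}{4\kappa}\frac{\zeta}{1-\alpha/\bar\alpha}+\frac{\alpha\Omega C_1}{\mu}.
\]
\end{corollary}
\noindent\emph{Proof.} See Section~\ref{pf:t1}.\hfill$\square$

\medskip
We now state the main result. Fix $\beta\in(0,\infty]$, where $\beta=\infty$ means uncompressed messages. Let $\mathcal E_d(t)$ be the infimum, over memoryless designs with budget $(E,\beta d)$, of the worst-case value of $\E\|\bt(t+1)-\bt^*\|^2$. The worst case is taken over all finite populations and schedules that satisfy Definition~\ref{def:zeta} and Assumptions \ref{as:1} and~\ref{as:3}.

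\begin{theorem}
\label{t2}
Let $\rho=1-4^{-\beta}$, $D>\zeta/\eta_E$ and $t=n(a_{\lim}+1)$. Then
\begin{equation}
\max\big\{(1-\rho\eta_E)^nD,\ \Psi_1^n(D)\big\}\le\liminf_{d\to\infty}\mathcal E_d(t)\le\limsup_{d\to\infty}\mathcal E_d(t)\le\Psi_\rho^n(D).
\label{eq:t2}
\end{equation}
In particular:
\begin{enumerate}
\item If $\zeta=0$, then $\mathcal E_d(t)\to\big[1-\eta_E(1-4^{-\beta})\big]^nD$.
\item If $\beta=\infty$, then $\mathcal E_d(t)\to\Psi_1^n(D)$.
\item For all $\beta$ and $\zeta$, both ends of \eqref{eq:t2} tend to $\zeta/\eta_E=(1+\kappa/A_E)\zeta$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{pf:t2}.\hfill$\square$

\medskip
The worst case in Theorem~\ref{t2} has one upload every $a_{\lim}+1$ rounds. A busier uplink permits a faster decay.
\begin{theorem}
\label{t3}
Suppose that $R$ devices upload in every round with fidelity $\rho$. Under the assumptions of Theorem~\ref{t1}, and with its constants, buffered aggregation gives
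\[
\E\|\bt(t+1)-\bt^*\|^2\le(1-\gamma\eta/4)^{\lfloor t/(a_{\lim}+\lceil1/(R\rho)\rceil)\rfloor}(D-\Phi)_++\Phi.
\]
Moreover, let $\eta_E\le1/2$ and let $\epsilon>0$ satisfy $4\zeta/\eta_E\le\epsilon\le D/4$. As $d\to\infty$, the number of such rounds that the best memoryless design with budget $(E,\beta d)$ needs for worst-case error $\epsilon$ is
\[
\Theta\bigg(\frac1{\eta_E}\Big[a_{\lim}+1+\frac1{R(1-4^{-\beta})}\Big]\ln\frac D\epsilon\bigg),
\]
with absolute implied constants.
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{pf:t3}.\hfill$\square$

\begin{remark}
Corollary~\ref{c1} improves \eqref{eq:old} term by term. The range of learning rates grows by a factor of at least $8\kappa d/r_{\min}$. The contraction factor is smaller for every $\alpha$. Both parts of the floor shrink by a factor of at least $d/r_{\min}$. The constant $(\kappa+1)^2/(4\kappa)=1/\eta_1$ also occurs in the static problem of locating the minimizer of a sum \cite{zamani}.
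\end{remark}
\begin{remark}
Theorem~\ref{t2} separates the roles of the resources. The uplink rate affects the speed only. Local computation affects the speed and also lowers the floor, to at most $(1+\kappa/E^2)\zeta$. Since $1-\eta_E(1-4^{-\beta})\ge4^{-\beta\eta_E}$, error $\epsilon$ requires in total at least
\[
\frac1{2\eta_E}\log_2\frac D\epsilon
\]
bits per coordinate in high dimension. For $\zeta=0$, this value is approached as $\beta\to0$. For $E=1$ it is linear in $\kappa$, so no momentum at the server can accelerate the method.
\end{remark}
\begin{remark}
The converse has limits. It uses a large population and a scheduler that reacts to past uploads, both of which Theorem~\ref{t1} allows. It does not extend to devices with memory: one persistent worker attains the factor $\max\{1-\eta_1,4^{-\beta}\}$ in high dimension \cite{lin}. When $\zeta>0$ and $\beta<\infty$, the two ends of \eqref{eq:t2} differ at finite $n$, and we do not determine the exact transient. We also do not claim that the terms in $C_1$ and $C_2$ are optimal.
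\end{remark}

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas of Theorem~\ref{t2}; it does not report simulations. For the same $\kappa$, the factor in \eqref{eq:old} exceeds $1-1.4\cdot10^{-6}$ and its floor is at least $100\zeta$, whatever the rate and the learning rate.
\begin{table}[h]
\centering
\caption{Optimal values for $\kappa=100$ and $\beta=1/2$.}
\label{tab}
\begin{tabular}{l|ccccc}
$E$&1&2&3&4&5\\\hline
Contraction factor ($\zeta=0$)&0.980&0.951&0.914&0.874&0.831\\
Floor divided by $\zeta$&25.5&10.1&5.82&3.95&2.97
\end{tabular}
\end{table}

\section{Conclusions}
For memoryless devices under arbitrary scheduling, the constant $\eta_E$ that governs $E$ gradient evaluations on a single loss also governs the federated system. It fixes the error floor $\zeta/\eta_E$ and the progress obtainable from each transmitted bit. An accelerated local solver, a spherical code and model averaging attain both limits. The exact transient under simultaneous heterogeneity and compression, and the optimal dependence on gradient noise, remain open.

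\section{Appendix}
\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c1}}
\label{pf:t1}
The following lemma converts progress towards $\bt_k^*$ into progress towards $\bt^*$.
\begin{lemma}
\label{l1}
Let $\gamma,\eta\in(0,1)$ and $\xi\ge0$. If $\E\|\bs x+\bs u-\bt_k^*\|^2\le(1-\eta)\|\bs x-\bt_k^*\|^2+\xi$ for a fixed $\bs x$, then
\begin{equation}
\E\big[2\ip{\bt^*-\bs x}{\bs u}-\gamma\|\bs u\|^2\big]\ge\eta\big(\|\bs x-\bt^*\|^2-\Phi\big)
\label{eq:desc}
\end{equation}
with $\Phi=\varphi(\gamma,\eta)\zeta+\xi/(\eta(1-\eta))$.
\end{lemma}
\noindent\emph{Proof.} See Section~\ref{pf:l1}.\hfill$\square$

\medskip
We first check \eqref{eq:desc} for the constants of Theorem~\ref{t1}. For (S3), apply the lemma to \eqref{eq:item}. The case $\zeta=0$, $\gamma=1$ is \eqref{eq:item} itself.

For (S1), the mean $\bar{\bs u}=\E\bs u$ satisfies \eqref{eq:item} with $E=1$, and $\E\|\bs u\|^2\le C_2\|\bar{\bs u}\|^2+\eta_1C_1/(\mu L)$. It suffices to apply the lemma to $\bar{\bs u}$, with $\gamma C_2$ in place of $\gamma$.

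For (S2), let $\alpha'=\alpha/(1-\alpha\lambda)\le1/(C_2L)$. With $\bs y_0=\bs x$ and mini-batches $\mathcal B_j$, the local iterates obey
\[
\bs y_{j+1}=\alpha\lambda\bs x+(1-\alpha\lambda)\big(\bs y_j-\alpha'\nabla F_k(\bs y_j;\mathcal B_j)\big).
\]
Put $e_j=\E\|\bs y_j-\bt_k^*\|^2$. Convexity of the squared norm and the bound $2\ip{\nabla F_k(\bs y)}{\bs y-\bt_k^*}\ge\mu\|\bs y-\bt_k^*\|^2+\|\nabla F_k(\bs y)\|^2/L$ give
\[
e_{j+1}\le\alpha\lambda e_0+(1-\alpha\lambda-\alpha\mu)e_j+\alpha\alpha'C_1.
\]
Hence $e_E\le(1-\tilde\eta)e_0+\tilde\eta\alpha'C_1/\mu$, where $\tilde\eta=\frac\mu{\mu+\lambda}[1-(1-\alpha\mu-\alpha\lambda)^E]$. Apply the lemma with $\eta=\min\{1/2,\tilde\eta\}$, noting that $\tilde\eta/(\eta(1-\eta))\le4$.

Now consider an upload of fidelity $\rho_k$, and condition on the patterns, the past and the choice of device. By Assumption~\ref{as:3}, \eqref{eq:fid} and \eqref{eq:desc},
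\begin{align}
\E\|\bs x+\gamma\hat{\bs u}-\bt^*\|^2&\le\|\bs x-\bt^*\|^2-\gamma\rho_k\E\big[2\ip{\bt^*-\bs x}{\bs u}-\gamma\|\bs u\|^2\big]\nonumber\\
&\le\Phi+(1-\gamma\rho_k\eta)\big(\|\bs x-\bt^*\|^2-\Phi\big).
\label{eq:one}
\end{align}
Fix the training times. Let $y_1=(D-\Phi)_+$, let $y_{t+1}=y_t$ in rounds without an upload, and otherwise let
\[
y_{t+1}=\sum_{k\in\Pi(t)}w_k(t)\big(1-\gamma\rho_k(t)\eta\big)y_{s_k(t)}.
\]
By Jensen's inequality, \eqref{eq:one} and induction, the mean squared error of $\bt(t)$ given all patterns is at most $\Phi+y_t$.

The variable $y_s$ depends only on the patterns before round $s$. In a round with an upload, Assumption~\ref{as:4} therefore gives
\[
\E y_{t+1}\le(1-\gamma\rho\eta)\max_s\E y_s.
\]
The maximum is over those $s\in[t-a_{\lim},t]$ for which $s=1$ or round $s-1$ has an upload, because jobs start only at such times. Induction yields $\E y_{t+1}\le(1-\gamma\rho\eta)^{\lceil t/(a_{\lim}+1)\rceil}y_1$. If $t=n(a_{\lim}+1)$, one of the last $a_{\lim}+1$ rounds has an upload, and its exponent is also $n$. This proves Theorem~\ref{t1}.

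The compressor of \cite{hcl} is positively homogeneous. Their algorithm is therefore \eqref{eq:agg} with (S1), $\gamma=\alpha\Omega(\mu+L)/2$ and $\rho=r_{\min}/(d\Omega)$. Here $\gamma C_2=\alpha/\bar\alpha$. Substituting in \eqref{eq:t1} and using $\varphi(\gamma,\eta)\le1/((1-\gamma)\eta)$ proves Corollary~\ref{c1}.

\subsection{Proof of Theorem \ref{t2}}
\label{pf:t2}
For the upper bound, use (S3), spherical compression, equal weights and tuned aggregation. Suppose first that the fidelity is exactly $\rho$. If $\E\|\bs x-\bt^*\|^2\le D_i$, then \eqref{eq:one} and \eqref{eq:tuned} give
\[
\E\|\bs x+\gamma_i\hat{\bs u}-\bt^*\|^2\le D_i-\rho\gamma_i\Big[\eta_E(D_i-\zeta)-\frac{(1-\eta_E)\zeta}{1-\gamma_i}\Big]=D_{i+1}.
\]
The fraction is absent when $\zeta=0$. Since $D_i$ decreases, the induction of Section~\ref{pf:t1} bounds the final error by $D_n$.

To send $\|\bs u\|$, round it without bias to a neighboring multiple of $1/d$. By \eqref{eq:item}, $\|\bs u\|\le2(\|\bs x-\bt^*\|+\sqrt\zeta)$. Over a fixed horizon, all norms are thus bounded independently of $d$, and $O(\log d)$ bits suffice. The rounding adds at most $d^{-2}$ to \eqref{eq:one}, and the fidelity tends to $\rho$ by Section~\ref{sec:sph}. This proves the upper bound.

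The lower bound rests on two lemmas. In both, the upload times and the number of uploads are prescribed and do not depend on $d$. An arbitrary memoryless design is given for each $d$.
\begin{lemma}
\label{l2}
Suppose that all devices become ready at the same times, and that $M$ jobs with budget $(E,\beta d)$, $\beta<\infty$, are uploaded in total. Then the worst-case error over instances with $\zeta=0$ is at least $[1-\eta_E(1-4^{-\beta})]^MD-o(1)$.
\end{lemma}
\begin{lemma}
\label{l3}
Suppose that the uploads form $n$ consecutive groups, and that every job starts before the first upload of its group. If $D>\zeta/\eta_E$, the worst-case error is at least $\Psi_1^n(D)-o(1)$, even with uncompressed messages.
\end{lemma}
\noindent\emph{Proof.} See Sections \ref{pf:l2} and~\ref{pf:l3}.\hfill$\square$

\medskip
Let every job last $a_{\lim}+1$ rounds, and schedule one device whenever the devices are ready. Both lemmas apply, with $M=n$. For $\beta=\infty$, the first term of \eqref{eq:t2} follows from Lemma~\ref{l3} with $\zeta=0$. This proves \eqref{eq:t2}. The three special statements follow from \eqref{eq:Psi} and \eqref{eq:Psi1}.

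\subsection{Proof of Theorem \ref{t3}}
\label{pf:t3}
The $K$ updates used in a frame all start from the held model $\bs x$. The vectors $\hat{\bs u}_k-\rho\bs u_k$ are martingale differences with second moments at most $\rho(1-\rho)\E\|\bs u_k\|^2$. Since $(K-1)\rho<1$,
\[
\E\Big\|\sum_k\hat{\bs u}_k\Big\|^2\le2\big(K\rho^2+\rho(1-\rho)\big)\sum_k\E\|\bs u_k\|^2\le4\rho\sum_k\E\|\bs u_k\|^2.
\]
Given $\bs x$, \eqref{eq:desc} then bounds the error after the frame by
\[
\|\bs x-\bt^*\|^2-\frac{\gamma\eta K\rho}4\big(\|\bs x-\bt^*\|^2-\Phi\big).
\]
As $1\le K\rho\le2$, taking expectations and iterating proves the first claim.

With (S3) and $\gamma=1/2$ we have $\Phi\le\epsilon/2$. Together with the encoding of Section~\ref{pf:t2}, this gives the upper bound on the number of rounds.

For the lower bound, apply Lemma~\ref{l2} with all ages zero and $M=Rt$. Next apply Lemma~\ref{l3} with $\zeta=0$ to blocks of $a_{\lim}+1$ rounds, where the jobs uploaded in a block start in its first round. Error $\epsilon$ therefore requires
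\[
(1-\rho\eta_E)^{Rt}\le\epsilon/D\quad\text{and}\quad(1-\eta_E)^{\lceil t/(a_{\lim}+1)\rceil}\le\epsilon/D,
\]
where $\rho=1-4^{-\beta}$. The second condition forces $t>a_{\lim}+1$, so the ceiling costs at most a factor of two. The inequality $-\ln(1-x)\le2x$ for $0\le x\le1/2$ completes the proof.

\subsection{Proof of Lemma \ref{l1}}
\label{pf:l1}
Let $\bs v=\bt_k^*-\bs x$ and $\bs e=\bt^*-\bs x$. The identity
\[
\|\eta\bs v-\bs u\|^2=(1-\eta)\|\bs u\|^2+\eta\big[\|\bs v-\bs u\|^2-(1-\eta)\|\bs v\|^2\big]
\]
gives $\E\|\eta\bs v-\bs u\|^2\le(1-\eta)\E\|\bs u\|^2+\eta\xi$. The reciprocals of $(1-\gamma\eta)/(1-\eta)$ and $\varphi(\gamma,\eta)$ sum to one. Young's inequality and $\|\bs e-\bs v\|^2\le\zeta$ thus yield
\[
\E\|\eta\bs e-\bs u\|^2\le(1-\gamma\eta)\E\|\bs u\|^2+\frac{\eta\xi}{1-\eta}+\varphi(\gamma,\eta)\eta^2\zeta.
\]
Expanding the left side and dividing by $\eta$ gives \eqref{eq:desc}.

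\subsection{Proof of Lemma \ref{l2}}
\label{pf:l2}
From here on, normalize $\mu=1$ and $\bt(1)=\bs0$, and let $d\to\infty$. We write $X\lesssim Y$ if $(X-Y)_+\to0$ in probability, and $X\approx Y$ if $X-Y\to0$ in probability. ``With high probability'' (w.h.p.) means with probability tending to one. A random vector is \emph{bounded} if its norm is w.h.p.\ at most a constant.

Fix $\kappa'\in(1,\kappa)$, and let $\eta'$ be the value of $\eta_E$ for $\kappa'$. By continuity, it suffices to prove Lemmas \ref{l2} and~\ref{l3} with $\eta'$ in place of $\eta_E$, for $\kappa'$ close to $\kappa$. The next lemma supplies the hard losses.

\begin{lemma}
\label{l4}
There are constants $S_0>\dots>S_E=1$, with $S_0=1/(1-\eta')$, that have the following property. Let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_E$ be $\sigma$-fields and let $\bs z_0,\dots,\bs z_{E+1}$ be bounded random vectors. Let $m_0,\dots,m_E$ be random numbers that exceed a positive constant. Suppose that $\bs z_j$ and $m_j$ are $\mathcal H_j$-measurable for $j\le E$, and that:
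\begin{itemize}
\item (H1) $\ip{\bs x}{\bs z_i-\bs z_j}\approx0$ for $j<i\le E+1$ and every bounded $\mathcal H_j$-measurable $\bs x$;
\item (H2) $m_j\approx\|\bs z_{E+1}-\bs z_j\|^2$ for $j\le E$;
\item (H3) $m_{j+1}/S_{j+1}\lesssim m_j/S_j$ for $j<E$.
\end{itemize}
Then the $\bs z_j$ and $m_j$ determine a $1$-strongly convex, $\kappa$-smooth function $f$ whose minimizer is w.h.p.\ $\bs z_{E+1}$. Moreover, consider any job whose input and seed are $\mathcal H_0$-measurable. Its message on $f$ is w.h.p.\ equal to an $\mathcal H_E$-measurable \emph{simulated message}.
\end{lemma}
\noindent\emph{Proof.} See Section~\ref{pf:l4}.\hfill$\square$

\medskip
We will choose each loss so that its job learns no more than a Gaussian observation of $\bt^*$. We then bound what a message can convey about that observation. The accounting resembles Oohama's converse for the Gaussian CEO problem \cite{oohama} and the Fisher information bounds of \cite{barnes}. The use of weak observations to shrink a posterior covariance comes from \cite{eldan}. The additional difficulty here is that the posterior is not Gaussian, and the noise levels must adapt to it.

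By scaling, it suffices to prove the bound $[1-\eta'(1-4^{-\beta})]^M$ when $D>1$. Let $\bt^*$ be Gaussian with mean zero and covariance $I/d$. Then $\|\bt^*\|^2\to1$ in $L^1$, so $\|\bt^*\|^2\le D$ w.h.p. We may project the output $\hat\bt$ onto the ball of radius two, since w.h.p.\ this does not increase the error. All $\sigma$-fields below contain all seeds, including the server's randomness.

\emph{Step 1: the observations.} Number the uploaded jobs $i=1,\dots,M$ in order. For job $i$ and $j=0,\dots,E$, the scheduler draws
\[
\bs Y_{ij}=\sqrt{\tau_{ij}}\,\bt^*+\bs Z_{ij},
\]
where the $\bs Z_{ij}$ are independent centered Gaussians with covariance $I/d$. Let $\mathcal H_j$ be generated by $\bs Y_{i0},\dots,\bs Y_{ij}$ and the records of earlier rounds, which are defined in Step~2. Put
\[
\bs z_j=\E[\bt^*\mid\mathcal H_j],\quad\Sigma_j=\operatorname{Cov}(\bt^*\mid\mathcal H_j),\quad m_j=\operatorname{tr}\Sigma_j,\quad\bs z_{E+1}=\bt^*.
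\]
The signal levels are
\begin{equation}
\tau_{i0}=o_{i0},\qquad\tau_{i,j+1}=\frac1d\bigg\lceil\frac d{m_j}\Big(\frac{S_j}{S_{j+1}}-1\Big)\bigg\rceil+o_{i,j+1},
\label{eq:tau}
\end{equation}
with deterministic offsets $o_{ij}\in[0,d^{-1/4}]$.

Each level is a function of earlier observations and the seeds. Given all observations up to any point, $\bt^*$ is therefore Gaussian with mean $\bar\bt$ and covariance $I/(d\Lambda)$, where
\begin{equation}
\Lambda=1+\sum\tau,\qquad\Lambda(\bt^*-\bar\bt)=\bt^*-\sum\sqrt\tau\,\bs Z.
\label{eq:post}
\end{equation}
The sums run over those observations. In particular, $m_j\ge\E[1/\Lambda\mid\mathcal H_j]$. By induction, all $1/m_j$ and $\tau_{ij}$ are surely bounded by a constant independent of $d$.

We choose the offsets one at a time so that $\E\|\Sigma_j\|_{\rm op}\to0$. Raising an offset by $d^{-1/2}$ is equivalent to adding an independent observation $d^{-1/4}\bt^*+\bs Z$. That observation alone estimates the component along the top eigenvector of $\Sigma_j$ with mean squared error $d^{-1/2}$. So it lowers $\E m_j\in[0,1]$ by at least $\E\|\Sigma_j\|_{\rm op}-d^{-1/2}$. Among the offsets $ld^{-1/2}$, $0\le l<\lceil d^{1/4}\rceil$, one must therefore give $\E\|\Sigma_j\|_{\rm op}\le2d^{-1/4}$.

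\emph{Step 2: the losses.} For an $\mathcal H_j$-measurable $\bs x$ of at most constant norm, $\E\ip{\bs x}{\bt^*-\bs z_j}^2\to0$. Conditioning on a later $\sigma$-field and using Jensen's inequality gives (H1). Also
\[
m_j=\E[\|\bt^*\|^2\mid\mathcal H_j]-\|\bs z_j\|^2\approx1-\|\bs z_j\|^2.
\]
Thus $\bs z_j$ is bounded, and (H1) with $\bs x=\bs z_j$ gives (H2).

For (H3), let $\tau=\tau_{i,j+1}$ and consider the $\mathcal H_{j+1}$-measurable estimate
\[
\tilde\bt=\bs z_j+\frac{m_j\sqrt\tau}{1+m_j\tau}\big(\bs Y_{i,j+1}-\sqrt\tau\bs z_j\big).
\]
Its error is $(\bt^*-\bs z_j-m_j\sqrt\tau\bs Z_{i,j+1})/(1+m_j\tau)$. By (H1), (H2) and \eqref{eq:tau},
\[
m_{j+1}\lesssim\|\bt^*-\tilde\bt\|^2\approx\frac{m_j}{1+m_j\tau}\le\frac{S_{j+1}}{S_j}m_j.
\]

Before applying Lemma~\ref{l4}, round the $\bs z_j$ and $m_j$, $j\le E$, to fixed finite grids, with errors that vanish in probability. This preserves (H1)--(H3). Given $\bt^*$, the population contains $M$ devices for each grid point, all with equal data sizes. They hold the corresponding $f$ if its minimizer is $\bt^*$, and $\frac12\|\cdot-\bt^*\|^2$ otherwise. Thus $\zeta=0$. The scheduler picks a device belonging to the grid point it has computed.

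The \emph{record} of job $i$ consists of its simulated message and $(\tau_{ij})_j$. It takes at most $2^{\beta d}d^{O(1)}$ values. The posteriors above do not depend on the seeds of jobs not yet uploaded, so the scheduler obeys Assumption~\ref{as:3}. W.h.p.\ all actual messages equal the simulated ones, and we analyze the latter. Let $\mathcal T_i$ be generated by the first $i$ records.

\emph{Step 3: a pathwise estimation bound.} Define
\begin{gather*}
T_{ij}=\sum_{l\le j}\tau_{il},\qquad\bs W_{ij}=\sum_{l\le j}\sqrt{\tau_{il}}\,\bs Z_{il},\qquad\bs V_i=\E[\bs W_{iE}\mid\bt^*,\mathcal T_i],\\
\bs G_i=\bt^*-\sum_{l\le i}\bs V_l,\qquad J_i=1+\sum_{l\le i}\|\bs V_l\|^2.
\end{gather*}
The vectors $\bs Z_{i0},\dots,\bs Z_{iE}$ are independent of $\bs G_{i-1}$, and their Gram matrix tends to the identity in $L^1$. Since the levels are bounded, $\ip{\bs G_{i-1}}{\bs W_{ij}}$ and $\|\bs W_{ij}\|^2-T_{ij}$ tend to zero in $L^1$. Taking conditional expectations gives $\ip{\bs G_{i-1}}{\bs V_i}\approx0$. Hence
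\begin{equation}
\|\bs G_i\|^2\approx J_i,\qquad\|\bs G_{i-1}-\bs W_{ij}\|^2\approx J_{i-1}+T_{ij}.
\label{eq:norms}
\end{equation}

Apply \eqref{eq:post} to all observations up to $\bs Y_{ij}$. The vector $\bs z_j$ of job $i$ is a function of them and the seeds, so
\[
\Lambda\ip{\bt^*-\bar\bt}{\bt^*-\bs z_j}=\Lambda\|\bt^*-\bar\bt\|^2+\Lambda\ip{\bt^*-\bar\bt}{\bar\bt-\bs z_j}\to1\quad\text{in }L^1.
\]
Now condition on $\bt^*$, $\mathcal T_{i-1}$ and $\bs Y_{i0},\dots,\bs Y_{ij}$. These determine $\bs W_{ij}$ and $\bs z_j$. For $l<i$, the conditional mean of $\bs W_{lE}$ is $\bs V_l$, because everything after job $l$ is a function of $\bt^*$, $\mathcal T_l$ and fresh noise. It follows that $\ip{\bs G_{i-1}-\bs W_{ij}}{\bt^*-\bs z_j}\approx1$. The same argument after the last job gives $\ip{\bs G_M}{\bt^*-\hat\bt}\approx1$. By Cauchy--Schwarz and \eqref{eq:norms},
\begin{equation}
1/m_j\lesssim J_{i-1}+T_{ij},\qquad1\lesssim J_M\|\bt^*-\hat\bt\|^2.
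\label{eq:vt}
\end{equation}
The first bound and \eqref{eq:tau} give $J_{i-1}+T_{i,j+1}\lesssim(S_j/S_{j+1})(J_{i-1}+T_{ij})$. Since $T_{i0}\to0$ and $S_0/S_E=1/(1-\eta')$,
\begin{equation}
T_{iE}\lesssim\frac{\eta'}{1-\eta'}J_{i-1}.
\label{eq:T}
\end{equation}

\emph{Step 4: the contribution of one message.} Given $\bt^*$ and $\mathcal T_{i-1}$, record $i$ is a function of $\bs Z_{i0},\dots,\bs Z_{iE}$. Write the conditional probability of its realized value as $e^{-d\iota_i}$.

The record fixes the levels. On the event that it takes a given value, $\bs W_{iE}/\sqrt{T_{iE}}$ is thus a fixed linear combination $\bs Z$ of the noises. Before conditioning on this event, $\bs Z$ is a centered Gaussian with covariance $I/d$. Let $s$ be its second moment and $v$ the trace of its covariance after conditioning. The relative entropy between the two laws is at most $d\iota_i$. Since Gaussians maximize entropy, it is at least $\frac d2(s-1-\ln v)$. Therefore
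\[
\|\bs V_i\|^2/T_{iE}=s-v\le s-e^{s-1-2\iota_i}.
\]
The convergence of the Gram matrix gives $s\approx1$. Combining this with \eqref{eq:T}, we obtain $J_i\lesssim J_{i-1}(1-\eta'e^{-2\iota_i})/(1-\eta')$. The function $\iota\mapsto\ln(1-\eta'e^{-2\iota})$ is concave on $[0,\infty)$. With $\bar\iota=\frac1M\sum_i\iota_i$, this yields
\begin{equation}
J_M\lesssim\bigg(\frac{1-\eta'e^{-2\bar\iota}}{1-\eta'}\bigg)^M.
\label{eq:J}
\end{equation}

\emph{Step 5: counting records.} Fix $x>0$ and $\delta\in(0,1)$ such that $x<1-\eta'+\eta'4^{-\beta}e^{-2\delta}$. Let $\mathcal A$ be the event $\|\bt^*-\hat\bt\|^2\le x^M$. We show that its probability vanishes.

First consider the part of $\mathcal A$ on which $\bar\iota>\beta\ln2+\frac12\ln x+\delta$. We may also require $\|\bt^*\|^2\ge1-\delta$, which holds w.h.p. Fix the seeds. There are at most $2^{M\beta d}d^{O(1)}$ sequences of records, and each determines $\hat\bt$. For each sequence, on this part of $\mathcal A$:
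\begin{itemize}
\item its probability given $\bt^*$ is $e^{-dM\bar\iota}\le2^{-M\beta d}x^{-Md/2}e^{-\delta d}$;
\item $\bt^*$ lies in a fixed ball of volume at most $(2\pi ex^M/d)^{d/2}$;
\item the prior density is at most $(d/2\pi)^{d/2}e^{-(1-\delta)d/2}$.
\end{itemize}
The total probability is thus at most $d^{O(1)}e^{-\delta d/2}\to0$.

On the rest of $\mathcal A$, we have $xe^{-2\bar\iota}\ge4^{-\beta}e^{-2\delta}$. Hence $x(1-\eta'e^{-2\bar\iota})/(1-\eta')$ is at most a constant smaller than one. By \eqref{eq:vt} and \eqref{eq:J}, this part also has vanishing probability.

So the error exceeds $x^M$ w.h.p., also after conditioning on $\|\bt^*\|^2\le D$. Some admissible instance therefore has mean squared error at least $x^M-o(1)$. Letting $\delta\to0$ and $x\uparrow1-\eta'(1-4^{-\beta})$ completes the proof.

\subsection{Proof of Lemma \ref{l3}}
\label{pf:l3}
We hide the losses by a random rotation, as in \cite{woodworth}. Define $D_i=\Psi_1^i(D)$ with $\eta'$ in place of $\eta_E$. Draw a uniformly random orthonormal family consisting of $\bs e_*$ and $\bs e_{ij}$, $1\le i\le n$, $0\le j<E$. Define unit vectors $\bs n_i$, partial sums $\bs c_i$ and the target by
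\[
\bs n_i=\sum_{j<E}\sqrt{\frac{S_j-S_{j+1}}{S_0-1}}\,\bs e_{ij},\qquad
\bs c_i=\sum_{l\le i}\sqrt{D_{l-1}-D_l}\,\bs n_l,\qquad
\bt^*=\bs c_n+\sqrt{D_n}\,\bs e_*.
\]
Then $\|\bt^*-\bs c_i\|^2=D_i$, and in particular $\|\bt^*\|^2=D$.

For group $i$, let $s=D_{i-1}-\zeta>0$, $m_j=sS_j/S_0$ and $\bs z_0=\bs c_{i-1}$. Put
\[
\bs z_{j+1}=\bs z_j+\sqrt{m_j-m_{j+1}}\,\bs e_{ij}\quad(j<E),\qquad
\bs z_{E+1}=\bs z_E+\sqrt{m_E/D_i}\,(\bt^*-\bs c_i).
\]
Let $\mathcal H_j$ be generated by the seeds, the vectors of earlier groups and $\bs e_{i0},\dots,\bs e_{i,j-1}$. Given $\mathcal H_j$, each remaining vector is uniform on the unit sphere of a subspace of dimension $d-O(1)$. This gives (H1), while (H2) and (H3) hold with equality. All jobs of group $i$ receive the loss from Lemma~\ref{l4}.

In the orthonormal pair $\bs n_i$, $(\bt^*-\bs c_i)/\sqrt{D_i}$, the vector $\bs z_{E+1}-\bs z_0$ has coordinates $\big(\sqrt{\eta's},\sqrt{(1-\eta')s}\big)$. By \eqref{eq:Psi} and \eqref{eq:Psi1}, the vector $\bt^*-\bs z_0$ has coordinates
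\[
\Big(\sqrt{\eta's}-\sqrt{(1-\eta')\zeta},\ \sqrt{(1-\eta')s}+\sqrt{\eta'\zeta}\Big).
\]
Hence $\|\bs z_{E+1}-\bt^*\|^2=\zeta$. For each device with loss $f$, add a device with the same data size and loss $f(2\bt^*-\cdot)$, which is never scheduled. The global loss is then symmetric about $\bt^*$, so $\bt^*$ is its minimizer, and the instance is w.h.p.\ admissible.

By induction over the groups, the output agrees w.h.p.\ with a function of the seeds and the $\bs e_{ij}$. Project it onto the ball of radius $\sqrt D$, which cannot increase the error. Its inner product with $\bs e_*$ then vanishes in probability. Thus $D_n\lesssim\|\hat\bt-\bt^*\|^2$, which proves the lemma.

\subsection{Proof of Lemma \ref{l4}}
\label{pf:l4}
The value of $S_0$ is that of the deterministic lower bound of Drori and Taylor \cite{droritaylor}, which also uses a loss that reveals one direction per query. We need a construction that tolerates approximate orthogonality and the inequality in (H3), so we give one in full.

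\emph{Step 1: the constants.} In this proof, $q=1/\kappa'$ and $B_j=qA_j$, with $A_j$ computed from \eqref{eq:A} for this $q$. By \eqref{eq:A}, $B_{j+1}$ is the larger root of
\[
(1-q)^2X^2-2\big((1+q)B_j+2q\big)X+B_j^2=0.
\]
Equivalently, $(1+q)B_{j+1}-B_j=2\sqrt{qB_{j+1}(1+B_{j+1})}$. The number $\chi_j=\sqrt{qB_{j+1}/(1+B_{j+1})}$ therefore satisfies
\begin{equation}
B_{j+1}(1-\chi_j)(1-q/\chi_j)=B_j+\chi_j.
\label{eq:chi}
\end{equation}
In particular, $q<\chi_j<1$. Starting from $Q_E=S_E=1$, define backwards
\[
Q_j=\frac{Q_{j+1}}{(1-\chi_j)(1-q/\chi_j)},\qquad S_j=S_{j+1}+\chi_jQ_j.
\]
By \eqref{eq:chi}, $B_{j+1}Q_{j+1}-B_jQ_j=\chi_jQ_j$. Summing gives $S_0=1+B_E=1/(1-\eta')$.

Put $\bar\Delta_j=\chi_jQ_j$, $\bar h_j=(1-\chi_j)Q_j$ and $\bar g_j=\bar h_j+\bar h_j^2/\bar\Delta_j=\bar h_j/\chi_j$. Then $Q_j-S_j=\bar h_j-S_{j+1}$, and
\[
(Q_j-S_j)-(Q_{j+1}-S_{j+1})=\bar h_j-Q_{j+1}=q\bar g_j.
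\]
Summing again gives
\begin{equation}
\sum_{i=j}^{E-1}\bar g_i=\kappa'(\bar h_j-S_{j+1}).
\label{eq:nominal}
\end{equation}

\emph{Step 2: the function.} Translate so that $\bs z_0=\bs0$, and let $\bs v_j=\bs z_{j+1}-\bs z_j$ for $j\le E$. For $j<E$, put
\[
\Delta_j=m_j-m_{j+1},\qquad h_j=\bar h_j\frac{m_{j+1}}{S_{j+1}},\qquad g_j=h_j+\frac{h_j^2}{\Delta_j},\qquad\bs\omega_j=\bs z_{j+1}+\frac{h_j}{\Delta_j}\bs v_j.
\]
Let $\bs\omega_E=\bs z_{E+1}$. If $\Delta_j\le0$, read $1/\Delta_j$ as zero.

By (H1) and (H2), $\ip{\bs v_i}{\bs v_j}\approx0$ for $i\ne j$, and $\|\bs v_j\|^2\approx\Delta_j$ for $j<E$. By (H3), $\bar\Delta_jm_{j+1}/S_{j+1}\lesssim\Delta_j$. So $\Delta_j$ is w.h.p.\ bounded away from zero, the $\bs\omega_j$ are bounded, and $g_j\lesssim\bar g_jm_{j+1}/S_{j+1}$. Using (H3) and \eqref{eq:nominal},
\begin{equation}
\sum_{i=j}^{E-1}g_i\lesssim\kappa'(h_j-m_{j+1}).
\label{eq:sumg}
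\end{equation}
Both $g_j$ and $h_j-m_{j+1}$ exceed a positive constant.

Let $\ell=\kappa-1$ and fix $1<\vartheta<\kappa/\kappa'$. For a constant $\Gamma$ chosen below, define
\begin{gather*}
\pi_j(\bs p)=-\ip{\bs\omega_j}{\bs p}-\frac\vartheta\ell\sum_{i<j}g_i,\qquad
P_j(\bs p)=\max\big\{\|\bs p\|^2-\Gamma,\ \pi_0(\bs p),\dots,\pi_j(\bs p)\big\},\\
f_j(\bs x)=\frac12\|\bs x\|^2+\min_{\bs p}\Big[P_j(\bs p)+\frac\ell2\|\bs x-\bs p\|^2\Big],\qquad f=f_E.
\end{gather*}
The second term of $f_j$ is the Moreau envelope of a convex function, so it is convex and $\ell$-smooth. Thus $f_j$ is $1$-strongly convex and $\kappa$-smooth. Its gradient is $\bs x+\ell(\bs x-\bs p)$, where $\bs p$ attains the minimum. For $j<E$, the function $f_j$ is $\mathcal H_{j+1}$-measurable.

\emph{Step 3: the minimizer.} Let $\bs p_*=\kappa\bs\omega_E/\ell$. For $j<E$, approximate orthogonality gives $\ip{\bs\omega_j-\bs\omega_E}{\bs\omega_E}\approx h_j-m_{j+1}$. Hence
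\[
\ell\big(\pi_E(\bs p_*)-\pi_j(\bs p_*)\big)\approx\kappa(h_j-m_{j+1})-\vartheta\sum_{i=j}^{E-1}g_i.
\]
By \eqref{eq:sumg} and $\vartheta\kappa'<\kappa$, this is w.h.p.\ positive. Choose $\Gamma$ so large that also $\|\bs p_*\|^2-\Gamma<\pi_E(\bs p_*)$ w.h.p. Then $\ell(\bs\omega_E-\bs p_*)=-\bs\omega_E\in\partial P_E(\bs p_*)$. So $\bs p_*$ attains the minimum for $\bs x=\bs\omega_E$, and $\nabla f(\bs\omega_E)=\bs0$.

\emph{Step 4: one direction per query.} Let $j<E$ and let $\bs x$ be $\mathcal H_j$-measurable, not necessarily bounded. We claim that $f$ and $f_j$ have w.h.p.\ the same value and gradient at $\bs x$. Let $\bs p$ attain the minimum in $f_j(\bs x)$. Since $P_E\ge P_j$, it suffices to show that $P_E(\bs p)=P_j(\bs p)$.

The optimality condition for $\bs p$ gives
\begin{equation}
\bs p=\varsigma\Big(\bs x+\frac1\ell\sum_{i\le j}\alpha_i\bs\omega_i\Big),\qquad\frac\ell{\ell+2}\le\varsigma\le1,\quad\alpha_i\ge0,\quad\sum_i\alpha_i\le1.
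\label{eq:prox}
\end{equation}
If $\|\bs x\|$ exceeds a sufficiently large constant, then $\|\bs p\|$ is so large that $\|\bs p\|^2-\Gamma$ dominates every $\pi_k(\bs p)$, and the claim holds. We may therefore assume that $\bs x$ is bounded.

The vectors $\bs x,\bs\omega_0,\dots,\bs\omega_{j-1}$ are $\mathcal H_j$-measurable, and $\bs\omega_j$ is $\mathcal H_{j+1}$-measurable. By (H1) and \eqref{eq:prox},
\[
\ip{\bs v_i}{\bs p}\approx0\quad(i>j),\qquad\ip{\bs v_j}{\bs p}\lesssim\frac{\Delta_j+h_j}\ell.
\]
For $k>j$, the vector $\bs\omega_j-\bs\omega_k-(h_j/\Delta_j)\bs v_j$ is a combination of $\bs v_{j+1},\dots,\bs v_E$ with bounded coefficients. It follows that
\[
\pi_k(\bs p)-\pi_j(\bs p)\lesssim\frac{h_j}{\Delta_j}\cdot\frac{\Delta_j+h_j}\ell-\frac{\vartheta g_j}\ell=-\frac{(\vartheta-1)g_j}\ell.
\]
The right side is below a negative constant, which proves the claim.

Finally, simulate a job by answering its queries with $f_0,f_1,\dots,f_{E-1}$ in turn. By induction, the query answered with $f_j$ is $\mathcal H_j$-measurable, and its answer is $\mathcal H_{j+1}$-measurable. The resulting message is $\mathcal H_E$-measurable. By the claim, it equals w.h.p.\ the message produced on $f$.

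\end{document}
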